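\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Net}{\mathcal{N}}
\newcommand{\In}{\mathit{In}}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\dn}{{\downarrow}}
\newcommand{\own}{\mathit{own}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Viol}{\mathit{Viol}}
\newcommand{\Flow}{\mathbb{A}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}

\begin{document}
\title{Deciding Distributed Synthesis on Safe Petri Nets with Transits under Weak Fairness and Recurrent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distributed Synthesis on Petri Nets with Transits}
\institute{}
\maketitle

\begin{abstract}
Petri nets with transits and the logic Flow-CTL$^*$ describe systems whose policy changes while data, or people, move through them.
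Such policy updates can be model checked, but their synthesis was left open when the logic was introduced.
The natural formulation, distributed synthesis with causal memory, is undecidable in general.
In this paper, we prove that it is decidable on safe nets under two assumptions that suit updates.
An update that stays enabled and permitted is eventually executed (weak fairness), and the sites involved in updates keep hearing from each other, with no bound on the delay.
The result holds for every communication architecture, any number of controllers and environment tokens, and every $\omega$-regular objective that is robust, i.e., independent of the order of concurrent events.
We reduce the problem to a two-player game in which the system may roll a proposed execution back to the view of one controller.
Finite-state controllers suffice and can be computed.
For robust formulas, the problem is 3EXPTIME-complete for Flow-CTL$^*$ and 2EXPTIME-complete for Flow-CTL.
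It is undecidable if strong fairness replaces weak fairness, if communication may cease, or if robustness is dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Petri nets with transits}~\cite{FGHO19} model a system on two levels.
Tokens represent its control, and transits describe how an unbounded amount of data travels along with the tokens.
Finkbeiner, Gieseking, Hecking-Harbusch, and Olderog~\cite{FGHO20} introduce \emph{Flow-CTL$^*$} to state branching requirements on this data flow.
They use it to verify physical access control with \emph{policy updates} for an unbounded number of people.
Static access policies can be synthesized~\cite{TDB16}, and \cite{FGHO20} asks whether synthesis can cover updates as well.

The doors of a building, like the switches of a network, are operated by separate controllers, and each of them sees only part of the execution.
The question is therefore one of \emph{distributed synthesis}.
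The standard information model for Petri nets is \emph{causal memory}~\cite{GLZ04,FO17}, in which a controller knows exactly its causal past.
Gimbert~\cite{Gim22} proved that this synthesis problem is undecidable.
The known decidable cases restrict the architecture~\cite{GLZ04,GGMW13,MW14,Gim17,LMP26}, allow only one system or one environment player~\cite{FO17,FG17}, or bound how long processes may work without communicating~\cite{MTY05}.
None of these restrictions is natural for a building or a network.

Policy updates have two other features.
First, they are not instantaneous: a controller can only rely on an update being executed if it keeps it permitted.
This is \emph{weak fairness}.
Second, the system keeps running while an update is pending, so the controllers keep hearing from each other through the traffic between them.
We call such executions \emph{connected}.
The environment decides who communicates with whom, and when.

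We show that these two features make distributed synthesis decidable.
Our model is a safe net with distinguished sequential components, called \emph{sites}.
Controllable transitions take their tokens from sites, and the rest of the net is arbitrary.
The objective has to hold on all weakly fair executions in which the sites are connected.
It has to be \emph{robust}, i.e., invariant under reordering concurrent events.
We prove the following.
\begin{itemize}
\item Synthesis is decidable for all robust $\omega$-regular objectives, for every architecture and any number of controllers.
If there is a solution, then a finite-state solution can be computed (Theorem~\ref{thm:main}).
\item For robust formulas, synthesis is 3EXPTIME-complete for Flow-CTL$^*$ and 2EXPTIME-complete for Flow-CTL (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
The upper bounds are the ones that \cite{FGHO20} obtains for model checking.
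\item Synthesis is undecidable under strong fairness, without connectedness, and without robustness (Theorem~\ref{thm:undec}).
Each of the three changes suffices by itself.
\end{itemize}
To our knowledge, this is the first decidability result for causal memory and general trace objectives that bounds neither the architecture, nor the number of players on either side, nor the communication delay.

The controllers cannot simply imitate a central controller, because the environment keeps acting while they exchange information.
Our proof identifies what they can do.
We define a \emph{rollback game}, in which the environment proposes an execution that enables an update.
The system either accepts the update or cuts the execution back to the view of one controller that could have refused it.
Every distributed solution wins this game.
Conversely, a winning strategy of the game becomes a distributed protocol that attempts one update at a time.

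The paper proceeds as follows.
Section~\ref{sec:example} gives an example, and Sect.~\ref{sec:nets} recalls Petri nets with transits and Flow-CTL$^*$.
Section~\ref{sec:games} defines the synthesis problem, and Sect.~\ref{sec:specs} discusses typical specifications.
Section~\ref{sec:synthesis} solves the problem, and Sect.~\ref{sec:limits} contains the lower bounds.
Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and conclusions.
The appendix contains the proofs.

\section{Motivating Example}
\label{sec:example}
A front door $F$ leads from the street into a lobby, and an inner door $I$ leads from the lobby into a lab.
Each door can be unlocked, but visitors must never get into the lab.
From time to time, a guard sweeps the lobby and sends all visitors back to the street.

Table~\ref{tab:example} shows the uncontrollable part of the net.
The places \emph{street}, \emph{lobby}, and \emph{lab} are always marked, and visitors form the data flow.
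Door $D\in\{F,I\}$ is a site with the places $o_D$ (open) and $c_D$ (closed, initially marked).
Its controller decides on the transitions $\mathit{open}_D$ and $\mathit{close}_D$ between these two places.

\begin{table}[t]
\centering
\caption{Uncontrollable transitions of the example. Each one takes and returns the tokens of the listed places. The symbol $\rhd$ starts a new flow.}
\label{tab:example}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
transition & places & transits\\
\hline
\emph{enter} & $o_F$, \emph{lobby} & $\rhd\to$ \emph{lobby}, \emph{lobby} $\to$ \emph{lobby}\\
\emph{pass} & $o_I$, \emph{lobby}, \emph{lab} & \emph{lobby} $\to$ \emph{lobby}, \emph{lobby} $\to$ \emph{lab}, \emph{lab} $\to$ \emph{lab}\\
$\mathit{deny}_D$ & $c_D$, \emph{lobby} & \emph{lobby} $\to$ \emph{lobby}\\
\emph{sweep} & \emph{lobby}, \emph{street} & \emph{lobby} $\to$ \emph{street}, \emph{street} $\to$ \emph{street}\\
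\hline
\end{tabular}
\end{table}

We require that the lab is prohibited.
If the guard keeps returning, we also require that nobody is trapped and that both doors are opened again and again:
\[
\Flow\,\A\G\neg\mathit{lab}\ \wedge\ \bigl(\G\F\mathit{sweep}\rightarrow(\Flow\,\A\G\,\E\F\mathit{street}\wedge\G\F\mathit{open}_F\wedge\G\F\mathit{open}_I)\bigr).
\]
It is not enough to avoid markings in which both doors are open, since a visitor may still be in the lobby after the front door has closed.

In a solution, the doors take turns.
The front door opens and closes.
The inner door waits until its causal past contains this closing followed by a sweep, and then it opens and closes.
The front door waits until it has learned of this.
The doors share no transition, so all information travels with the token of the lobby.
The solution makes progress because both doors keep interacting with the lobby and because a permitted update is eventually executed.

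\section{Petri Nets with Transits and Flow-CTL$^*$}
\label{sec:nets}
A \emph{Petri net with transits}~\cite{FGHO19} is a finite structure $\Net=(P,T,\mathcal{F},\In,\Upsilon)$ with places $P$, transitions $T$, flow relation $\mathcal{F}$, and initial marking $\In$.
Each transition $t$ has a nonempty preset $\pre t$, a postset $\post t$, and \emph{transits} $\Upsilon(t)\subseteq(\pre t\cup\{\rhd\})\times\post t$.
All nets in this paper are \emph{safe}, so no reachable marking has two tokens on one place.
We write $M\cdot u$ for the marking reached by firing the word $u$ at $M$.
A \emph{firing sequence} is a finite or infinite word that can be fired at $\In$.

Two transitions are \emph{dependent} if some place is adjacent to both.
The \emph{events} of a word are its positions.
The \emph{causal order} $\le$ is the least partial order in which every event precedes all later events with a dependent label.
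Two words are \emph{equivalent}, written $w\sim w'$, if their labeled causal orders are isomorphic.
The equivalence classes of firing sequences correspond to the concurrent runs of the net~\cite{DR95}.
A \emph{configuration} is a downward closed set of events, and $\dn e$ is the configuration of all events $e'\le e$.
We identify a set of events with the subsequence that it spans.
For finite configurations $B\subseteq B'$ of a firing sequence, the word $B'\setminus B$ leads from $\In\cdot B$ to $\In\cdot B'$.

The \emph{flow graph} of a firing sequence has a node $(e,p)$ with label $\{t,p\}$ for every event $e$ with label $t$ and every $p\in\post t$.
The node is a \emph{root} if $(\rhd,p)\in\Upsilon(t)$.
If $e'$ is the next event that takes a token from $p$, and $t'$ is its label, then the successors of $(e,p)$ are the nodes $(e',p')$ with $(p,p')\in\Upsilon(t')$.
A node without such successors leads to a \emph{sink} with label $\{p\}$ and a self-loop.

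The formulas of \emph{Flow-CTL$^*$}~\cite{FGHO20} are
\[
\varphi::=\psi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\psi\rightarrow\varphi\mid\Flow\,\Phi,
\]
where $\psi$ is an LTL formula and $\Phi$ is a CTL$^*$ state formula, both over $P\cup T$.
In \emph{Flow-CTL}, every $\Phi$ is a CTL formula.
On an infinite firing sequence $t_1t_2\ldots$ with markings $M_0M_1\ldots$, a \emph{run formula} $\psi$ is evaluated on the word $M_0,\{t_1\}\cup M_1,\{t_2\}\cup M_2,\ldots$
A \emph{flow formula} $\Flow\,\Phi$ holds if $\Phi$ holds at every root of the flow graph.

An \emph{objective} is a set $L$ of infinite firing sequences.
It is \emph{robust} if it is closed under $\sim$.
A formula is robust on $\Net$ if the set of its models is.
Robustness of $\omega$-regular languages is decidable~\cite{PWW98}.
We treat it as a promise on the input.

\section{Games on Petri Nets with Transits}
\label{sec:games}
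We combine the net with the usual notion of process-based control~\cite{GGMW13,Gim22}.

\begin{definition}[Game]
A \emph{site} of $\Net$ is a set $S\subseteq P$ with $|\In\cap S|=1$ and $|\pre t\cap S|=|\post t\cap S|\le1$ for all $t\in T$.
A transition \emph{belongs} to $S$ if $\pre t\cap S\ne\emptyset$.
A \emph{game} consists of $\Net$, disjoint sites $S_1,\ldots,S_k$, and a nonempty set $T_c\subseteq T$ of \emph{controllable} transitions.
Every $t\in T_c$ satisfies $\pre t\subseteq S_1\cup\dots\cup S_k$ and has a nonempty set $\own(t)$ of \emph{owners} among the sites to which it belongs.
\end{definition}
Each site holds exactly one token.
A place that is always marked, such as a room, can serve as a site by itself.
Tokens outside the sites belong to the environment and may be created, destroyed, or abandoned.

A \emph{$j$-event} is an event whose label belongs to $S_j$, and a \emph{site event} is a $j$-event for some $j$.
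In a firing sequence, the $j$-events form a chain.
The \emph{view} $\partial_j(u)$ of a finite word $u$ is $\dn e$ for the last $j$-event $e$ of $u$.
It is empty if there is no such event.

\begin{definition}[Strategy]
A \emph{strategy} $\sigma$ assigns to each site $j$ and each finite firing sequence $u$ a set $\sigma_j(u)\subseteq T_c$ of \emph{permitted} transitions, which depends only on the equivalence class of $\partial_j(u)$.
A transition $t$ is \emph{allowed} after $u$ if it is enabled at $\In\cdot u$ and, in case $t\in T_c$, permitted by all its owners.
A \emph{play} is a firing sequence in which every transition is allowed after the preceding prefix.
\end{definition}
A strategy is \emph{finite-state} if it can be implemented with finitely many \emph{tags} on the tokens.
This means that each transition computes the tags of its output tokens from those of its input tokens, and that $\sigma_j$ depends only on the tag of the token of site $j$.

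\begin{definition}[Winning]
An infinite play is \emph{weakly fair} if every $t\in T_c$ that is allowed after all but finitely many prefixes occurs infinitely often.
A firing sequence is \emph{connected} if every site has infinitely many events and, for all sites $i$ and $j$, every $i$-event is below some $j$-event.
A play is \emph{admissible} if it is weakly fair and connected.
A strategy \emph{wins} for $L$ if all its admissible plays are in $L$.
The \emph{synthesis problem} asks whether a winning strategy exists.
\end{definition}

As with every assumption on the environment, one has to ask whether the controllers can win by falsifying it.
A simple condition rules this out.
Call a game \emph{reconnectable} if every reachable marking enables a sequence of uncontrollable transitions in which, for all sites $i$ and $j$, some $i$-event is below or equal to some $j$-event.

\begin{lemma}[No Vacuous Wins]
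\label{lem:vacuous}
In a reconnectable game, every finite play of every strategy extends to an admissible play.
\end{lemma}
In such a game, a winning strategy satisfies the safety part of its objective even on plays where communication breaks down.
The game of Sect.~\ref{sec:example} is reconnectable.
Our algorithm does not need this property, and all our lower bounds hold with it.

\section{Example Specifications}
\label{sec:specs}
\noindent{\bf Flow formulas.}
Equivalent firing sequences have isomorphic flow graphs, so all flow formulas are robust.
This covers the access control patterns of~\cite{FGHO20}, such as permission, prohibition, blocking, and way-pointing.

\noindent{\bf Run formulas.}
Boolean combinations of $\F t$, $\G\F t$, $\G\F p$, and $\F\G p$, for $t\in T$ and $p\in P$, are robust.
They depend only on which transitions occur, on which occur infinitely often, and on the final content of places that are accessed finitely often.
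These formulas express weak fairness of uncontrollable transitions and the maximality assumptions of~\cite{FGHO20}, which can thus be used as premises.
A request pattern $\G(t\rightarrow\F t')$ is robust if $t$ and $t'$ are dependent.
Strong fairness of a transition with several input places is in general not robust.

\noindent{\bf Heartbeats.}
Any game becomes reconnectable if we choose a connected graph on its sites and add uncontrollable transitions along its edges that change nothing and are available in all local states.
Thus, the results apply to every architecture with heartbeat messages, provided that the objective is only required when the heartbeats keep arriving.

\section{Synthesis on Petri Nets with Transits}
\label{sec:synthesis}
We solve the synthesis problem in three steps:
\begin{enumerate}
\item We build a B\"uchi automaton for the violations of the objective and remove from it events of which no site ever hears.
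\item We reduce synthesis to the rollback game and solve this game as a finite parity game.
\item We turn a winning strategy of the rollback game into a finite-state distributed strategy.
\end{enumerate}
The full proofs are in Appendix~\ref{app:synthesis}.

\subsection{Automata for the Objective}
The first lemma follows the approach of~\cite{FGHO20}, which combines a tree automaton with the transits of the net.

\begin{lemma}[Size of the B\"uchi Automaton]
\label{lem:automaton}
For a net $\Net$ and a Flow-CTL$^*$ formula $\varphi$, one can construct a nondeterministic B\"uchi automaton with $2^{r^{O(1)}}$ states that accepts the infinite firing sequences violating $\varphi$.
Here $r=|\Net|\cdot2^{|\varphi|}$ in general and $r=|\Net|\cdot|\varphi|$ for Flow-CTL.
\end{lemma}

From now on, we fix a game and a robust objective $L$ whose violations are accepted by a B\"uchi automaton with $m$ states.
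We put $n=m\cdot2^{|\Net|}$.
Let $\Viol$ be the set of connected firing sequences outside $L$.
An \emph{erasure} of a word is obtained by deleting an upward closed set of events that contains no site event.
Let $\Bad$ be the set of erasures of words in $\Viol$.

\begin{lemma}[Erasures]
\label{lem:erasure}
The set $\Bad$ is closed under $\sim$, and one can construct a B\"uchi automaton with $n^{O(1)}$ states for it.
\end{lemma}

\subsection{From Distributed Strategies to the Rollback Game}
The \emph{rollback game} is played by Environment and System with complete information.
Its rounds cycle through the controllable transitions in a fixed order, and the first round starts at $\In$.
A round for $t$ at the marking $M$ proceeds as follows.
\begin{enumerate}
\item Environment chooses a \emph{proposal}.
This is a finite word $u$ of uncontrollable transitions that can be fired at $M$ and contains a $j$-event for each $j\in\own(t)$.
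If there is no proposal, Environment loses.
\item If $t$ is not enabled at $M\cdot u$, the \emph{outcome} of the round is $u$.
\item Otherwise, System either \emph{accepts}, with outcome $ut$, or \emph{rolls back} to an owner $j\in\own(t)$, with outcome $\partial_j(u)$.
\end{enumerate}
The next round starts at $M\cdot x$, where $x$ is the outcome.
System wins an infinite play if the concatenation of the outcomes is not in $\Bad$.

\begin{example}
\label{ex:central}
Take two sites with one place each.
The uncontrollable transitions $a$ and $b$ are local to the first and the second site.
The transitions $s$ and $t$ belong to both sites, and $t$ is controllable and owned by both.
Call the stretch between two consecutive joint events \emph{busy} if it contains both $a$ and $b$.
We require that $t$ never ends a busy stretch, and that $t$ occurs infinitely often unless infinitely many stretches are busy.

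A central controller wins by permitting $t$ whenever the current stretch is not busy.
In the rollback game, Environment always proposes $sab$.
System must not accept, so every outcome is $sa$ or $sb$.
Then no stretch is busy and $t$ never occurs, so System loses.
By the next lemma, there is no distributed solution.
\end{example}

\begin{lemma}[Completeness of the Rollback Game]
\label{lem:complete}
If there is a winning strategy for $L$, then System wins the rollback game.
\end{lemma}
The idea is that an owner who refuses $t$ after $u$ also refuses it after its own view of $u$.
So each round ends with an occurrence of $t$ or with a moment at which $t$ is not allowed.
This is all that weak fairness demands.

There are infinitely many proposals, but only finitely many kinds of them.
For a nonempty word $u$, let $h(u)$ consist of its syntactic class with respect to $\Bad$, the partial map $M\mapsto M\cdot u$ on reachable markings, and its set of letters.
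Then $h$ is a morphism into a finite semigroup, and it is invariant under $\sim$.

\begin{lemma}[Solving the Rollback Game]
\label{lem:solve}
The winner of the rollback game can be determined in time $2^{n^{O(1)}}$.
If System wins, one can compute a finite set of \emph{positions} with an initial position $\pi_0$ such that every position $\pi$ has
\begin{itemize}
\item a marking and a controllable transition, where the marking of $\pi_0$ is $\In$,
\item a set $\Out(\pi)$ of values of $h$, and
\item a successor $\pi\cdot s$ for each $s\in\Out(\pi)$, whose marking is obtained by applying $s$ to the marking of $\pi$,
\end{itemize}
with the following two properties.
\begin{enumerate}
\item[(R)] Let $u$ be a proposal for the marking $M$ and the transition $t$ of $\pi$.
If $t$ is not enabled at $M\cdot u$, then $h(u)\in\Out(\pi)$.
Otherwise, $h(ut)\in\Out(\pi)$ or $h(\partial_j(u))\in\Out(\pi)$ for some $j\in\own(t)$.
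\item[(W)] If $x_0,x_1,\ldots$ are nonempty words with $h(x_i)\in\Out(\pi_i)$ and $\pi_{i+1}=\pi_i\cdot h(x_i)$ for all $i$, then $x_0x_1\cdots\notin\Bad$.
\end{enumerate}
\end{lemma}

\subsection{From the Rollback Game to Distributed Strategies}
\label{sec:protocol}
Real controllers cannot undo events.
What they can do is postpone them: the events cut off by a rollback are uncontrollable, so they can be counted as part of later proposals.
The protocol below maintains a \emph{base}, the part of the execution that is already accounted for in the rollback game.
The owners permit the current transition until they learn of an acceptable outcome.
Site~1 starts the next round only when it knows that every site has learned of one.

Formally, we divide any firing sequence into \emph{phases} $i=0,1,\ldots$
Phase $i$ has a \emph{start} $c_i$, an event $b_i\le c_i$ with \emph{base} $B_i=\dn b_i$, and a position $\pi_i$ with marking $\In\cdot B_i$ and transition $t_i$.
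We put $c_0=b_0=\bot$, where $\bot$ is a fictitious event below all others and $\dn\bot=\emptyset$.
Given phase $i$, we define:
\begin{itemize}
\item An \emph{$i$-alarm} is a site event $e>c_i$ with $h(\dn e\setminus B_i)\in\Out(\pi_i)$.
An event is \emph{$i$-informed} if it is above or equal to an $i$-alarm.
\item The start $c_{i+1}$ is the least $1$-event $c$ such that, for every site $j$, the last $j$-event of $\dn c$ exists and is $i$-informed.
If there is none, phase $i$ is the last one.
\item Consider the controllable $i$-alarms in $\dn c_{i+1}$, or all $i$-alarms in $\dn c_{i+1}$ if none is controllable.
Then $b_{i+1}$ is a minimal one among them.
Minimal events have distinct labels, and we break ties by a fixed order on $T$.
\item The next position is $\pi_{i+1}=\pi_i\cdot h(B_{i+1}\setminus B_i)$.
\end{itemize}
Hence $b_i\le c_i<b_{i+1}\le c_{i+1}$.
The \emph{phase of an event} $e$ is the largest $i$ with $c_i<e$.
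By induction on $i$, the configuration $\dn e$ determines the phase $i$ of $e$, the position $\pi_i$, and whether $e$ is $i$-informed.
So the following defines a strategy.

\begin{definition}[The Protocol]
Let $e$ be the last $j$-event of $u$, and let $i$ be its phase.
Then $\sigma^*_j(u)=\{t_i\}$ if $e$ is not $i$-informed.
If $e$ is $i$-informed, or if $u$ has no $j$-event, then $\sigma^*_j(u)=\emptyset$.
\end{definition}

\begin{lemma}[Correctness of the Protocol]
\label{lem:sound}
If System wins the rollback game, then $\sigma^*$ wins for $L$.
In every play of $\sigma^*$, the controllable events form a chain.
\end{lemma}

\begin{lemma}[Finite Memory]
\label{lem:finite}
The strategy $\sigma^*$ is finite-state, and an implementation with tags can be computed.
\end{lemma}

Together, the lemmas yield our main results.

\begin{theorem}
\label{thm:main}
Consider a game on a safe net $\Net$ and a robust objective whose violations are given by a B\"uchi automaton with $m$ states.
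It is decidable in time $2^{(m\cdot2^{|\Net|})^{O(1)}}$ whether some strategy satisfies the objective on all its weakly fair and connected plays.
If so, a finite-state strategy with this property can be computed.
\end{theorem}

\begin{theorem}
\label{thm:upper}
For games on safe Petri nets with transits and robust Flow-CTL$^*$ formulas, the synthesis problem can be solved in time triple-exponential in the formula and double-exponential in the net.
For robust Flow-CTL formulas, it can be solved in double-exponential time.
\end{theorem}

\section{Lower Bounds and Undecidability}
\label{sec:limits}
The bounds of Theorem~\ref{thm:upper} are optimal.
Their cost is already incurred by a single controller, so distribution does not raise the complexity class.

\begin{theorem}
\label{thm:lower}
The synthesis problem is 3EXPTIME-hard for robust Flow-CTL$^*$ formulas and 2EXPTIME-hard for robust Flow-CTL formulas, even for reconnectable games with one site.
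\end{theorem}

We finally show that Theorem~\ref{thm:main} depends on its assumptions.
A play is \emph{strongly fair} if every controllable transition that is allowed after infinitely many prefixes occurs infinitely often.

\begin{theorem}
\label{thm:undec}
For reconnectable games with at most two sites and LTL formulas $\psi$, it is undecidable whether some strategy satisfies $\psi$
\begin{enumerate}
\item[(a)] on all connected and strongly fair plays, even if $\psi$ is robust;
\item[(b)] on all infinite weakly fair plays, even if $\psi$ is robust;
\item[(c)] on all connected and weakly fair plays, if $\psi$ need not be robust.
\end{enumerate}
\end{theorem}
Part (b) is essentially Gimbert's theorem~\cite{Gim22} in our setting, and part (a) uses a variant of his counters.
Strong fairness lets an objective demand an answer in a situation that the environment offers only briefly.
The controllers can then no longer take turns.
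The proofs are in Appendix~\ref{app:limits}.

\section{Related Work}
\label{sec:related}
Tsankov, Dashti, and Basin~\cite{TDB16} synthesize static local access policies from branching requirements.
Updates are verified in~\cite{FGHO19,FGHO20}.
Gieseking~\cite{Gie22} synthesizes controllers for Petri games with transits, for one environment player and local linear-time flow properties.
Our results admit branching flow properties, global run formulas, and any number of environment players.
In exchange, they assume weak fairness and connectedness.

With bounded communication between processes, distributed synthesis is undecidable in the presence of information forks~\cite{PR90,FS05}.
With causal memory, it is decidable for series-parallel systems~\cite{GLZ04}, for acyclic and tree-like architectures~\cite{GGMW13,MW14,LMP26}, and for decomposable games~\cite{Gim17}.
Connectedly communicating processes~\cite{MTY05} must hear from each other within a fixed number of steps or never again.
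Our notion of connectedness has no such bound, and Theorem~\ref{thm:undec}(a) shows that it does not give decidability by itself.
Synchronous systems whose links are chosen by an adversary are studied in~\cite{BBF26}.

Petri games are decidable for one environment player~\cite{FO17} and for one system player~\cite{FG17}, and these results transfer to control games~\cite{BFH19}.
Adsul and Jain~\cite{AJ25} treat games with a central decision maker.
The idea of presenting to the system only the causal past of its next decision appears in~\cite{FG17}.
In our games, decisions can be concurrent, and several owners decide on one transition from different views.
That the updates can be put into a chain is a conclusion of Lemma~\ref{lem:sound}.
Objectives that depend on the interleaving are a known source of undecidability~\cite{MTY05,FGHO22}, and Theorem~\ref{thm:undec}(c) confirms this for our model.

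Closest in spirit is the fair synthesis of Gastin and Sznajder~\cite{GS13}, which is decidable for strongly connected architectures.
The idea of letting one process coordinate the others under a fair scheduler is due to them.
Their processes control their own communication, and their specifications concern external actions and satisfy closure properties that reduce the problem to a single process.
Here, communication can be uncontrollable and the objective can refer to every event.
Example~\ref{ex:central} shows that the problem then differs from the centralized one.

\section{Conclusion}
\label{sec:conclusion}
We show that distributed controllers for policy updates can be synthesized on safe Petri nets with transits, for every architecture and every robust $\omega$-regular objective, if updates are weakly fair and the sites stay connected.
The rollback game characterizes what such controllers can achieve, and it leads to finite-state implementations and to tight complexity bounds for robust Flow-CTL$^*$ and Flow-CTL.
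Strong fairness, disconnection, and non-robust objectives each lead to undecidability.
We have not bounded the number of tags that the controllers need.
Finding small tags, and implementing the rollback game symbolically, are natural next steps.

\appendix
\section*{Appendix}

\section{Results on Automata and Traces}
\label{app:facts}
We use the following published results.
In parity conditions, the largest priority that occurs infinitely often has to be even.

\begin{enumerate}
\item[(F1)] A CTL$^*$ formula $\Phi$ has an equivalent alternating parity tree automaton of size $2^{O(|\Phi|)}$ with three priorities.
For CTL, the size is linear.
Its transitions $\delta(q,\cdot)$ are positive Boolean combinations of atoms $(\Diamond,q')$ and $(\Box,q')$, which send $q'$ to some and to all successors~\cite{KVW00}.
An LTL formula has an equivalent alternating B\"uchi word automaton with linearly many states~\cite{Var96}.

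\item[(F2)] An alternating parity word automaton with $r$ states and a fixed number of priorities can be turned into a nondeterministic B\"uchi automaton with $2^{r^{O(1)}}$ states~\cite{MS95}.
A B\"uchi automaton with $r$ states can be turned into a deterministic parity automaton with $2^{O(r\log r)}$ states and $O(r)$ priorities~\cite{Pit07}.
Parity games with $v$ vertices and $d$ priorities have positional winning strategies, which can be computed in time $v^{O(d)}$~\cite{GTW02}.

\item[(F3)] Let $K\subseteq T^\omega$ be accepted by a B\"uchi automaton with $r$ states.
For $u,v\in T^+$, write $u\approx v$ if, for all $x,y\in T^*$ and $z\in T^+$,
\[
xuyz^\omega\in K\Leftrightarrow xvyz^\omega\in K
\quad\text{and}\quad
x(uy)^\omega\in K\Leftrightarrow x(vy)^\omega\in K.
\]
This \emph{syntactic congruence} has at most $3^{r^2}$ classes and can be computed in time polynomial in $3^{r^2}$ and $|T|$.
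If $u_i\approx v_i$ for all $i$, then $u_0u_1\cdots\in K$ iff $v_0v_1\cdots\in K$~\cite{Arn85,PP04}.

\item[(F4)] A $\sim$-closed set of finite words is regular iff it is definable in monadic second-order logic (MSO) over the labeled causal order.
Both directions are effective~\cite{Tho90,DR95}.

\item[(F5)] For $A\subseteq T$, let $\partial_A(u)$ be the least configuration of $u$ that contains all events with labels in $A$.
Let $D(t)$ be the set of transitions dependent on $t$.
For finitely many $\sim$-closed regular languages, one can compute a $\sim$-invariant map $\nu$ from $T^*$ to a finite set with three properties~\cite{CMZ93}.
The value $\nu(u)$ determines to which of the languages $u$ belongs.
The value $\nu(\partial_{A\cup A'}(u))$ can be computed from $A$, $A'$, $\nu(\partial_A(u))$, and $\nu(\partial_{A'}(u))$.
The value $\nu(\partial_{\{t\}}(ut))$ can be computed from $t$ and $\nu(\partial_{D(t)}(u))$.
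\end{enumerate}

\section{Proofs for the Synthesis Procedure}
\label{app:synthesis}

\begin{proof}[No Vacuous Wins (Lemma~\ref{lem:vacuous})]
Extend the play by alternating between a reconnecting sequence and a turn for a controllable transition.
The turns cycle through $T_c$, and in the turn for $t$ we fire $t$ if it is allowed.
The reconnecting sequences make the play connected.
Each $t\in T_c$ infinitely often either occurs or is not allowed, so the play is weakly fair.\qed
\end{proof}

\begin{proof}[Size of the B\"uchi Automaton (Lemma~\ref{lem:automaton})]
The formula $\neg\varphi$ is a positive Boolean combination of LTL formulas and negated flow formulas.
We build an alternating parity word automaton for each of them.
The automata read transitions annotated with the current marking.
For LTL formulas, we use (F1).

For $\neg\Flow\,\Phi$, let $\mathcal{B}$ be the tree automaton for $\neg\Phi$, with initial state $q_0$, transition function $\delta$, and priorities $\Omega$.
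Call $(p,q)$ \emph{good} if $\mathcal{B}$ accepts the sink with label $\{p\}$ from state $q$.
This is decided by a finite parity game.
The word automaton has an initial state $\iota$ and states $(p,\star,q)$ with $\star\in\{\Diamond,\Box\}$.
Such a state asks that $q$ accepts at some or at all successors of the current node on $p$.

Let $[q,t,p]$ be $\delta(q,\{t,p\})$ with each atom $(\star,q')$ replaced by $(p,\star,q')$.
On reading $t$, the state $\iota$ moves with priority~1 to the disjunction of $\iota$ and all $[q_0,t,p]$ with $(\rhd,p)\in\Upsilon(t)$.
The state $(p,\star,q)$ behaves as follows.
\begin{itemize}
\item If $p\notin\pre t$, it stays, with priority 0 if $(p,q)$ is good and priority 1 otherwise.
\item If $p\in\pre t$ and no transit of $t$ leaves $p$, it accepts if $(p,q)$ is good and rejects otherwise.
\item Otherwise, it moves with priority $\Omega(q)+2$ to the disjunction (for $\Diamond$) or the conjunction (for $\Box$) of all $[q,t,p']$ with $(p,p')\in\Upsilon(t)$.
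\end{itemize}
In the acceptance game, the existential player has to choose a root.
The game then coincides with that of $\mathcal{B}$ on the flow graph, up to waiting steps.
A play that waits forever has reached a sink and receives its value.
On all other plays, the priorities of the waiting steps are dominated.

The combined automaton has $r^{O(1)}$ states and a fixed number of priorities.
We apply (F2) and take the product with the marking graph, which supplies the annotations and checks that the word can be fired.\qed
\end{proof}

\begin{proof}[Erasures (Lemma~\ref{lem:erasure})]
The set $\Viol$ is closed under $\sim$, because $L$ is robust and connectedness depends only on the causal order.
Let $x$ be an erasure of $w\in\Viol$, and let $x'\sim x$.
The kept events form a configuration of $w$, and $x'$ lists them in an order compatible with $\le$.
Let $d_1,d_2,\ldots$ be the deleted events in the order of $w$.
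Insert each $d_i$ into $x'$ after all its causal predecessors, after $d_{i-1}$, and after the $i$-th letter of $x'$.
No kept event is above a deleted one, so this gives a word $w'\sim w$ with erasure $x'$.
Hence $x'\in\Bad$.

An infinite firing sequence is connected iff there is a set $U$ of transitions that all occur infinitely often, that is connected under dependence, and that contains a transition of every site.
Indeed, given $U$, we get from any $i$-event to a $j$-event by following a path in $U$ through later and later occurrences.
Conversely, take a $1$-event after which only transitions with infinitely many occurrences appear, and collect the labels on dependence chains from it to an event of each site.
A B\"uchi automaton can guess and check $U$.
So $\Viol$ is accepted by an automaton with $n^{O(1)}$ states.

The automaton for $\Bad$ simulates this automaton and guesses the deleted letters, which must belong to no site.
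It stores the set of places adjacent to the letters deleted so far and checks that no later kept letter is adjacent to one of them.
This says exactly that the deleted set is upward closed.
Removing the silent steps leaves $n^{O(1)}$ states.\qed
\end{proof}

\begin{proof}[Completeness of the Rollback Game (Lemma~\ref{lem:complete})]
Let $\sigma$ win for $L$.
System maintains that the concatenation $y$ of the previous outcomes is a play of $\sigma$.
Let $u$ be a proposal in a round for $t$.
Then $yu$ is a play, because $u$ is uncontrollable.
If $t$ is allowed after $yu$, System accepts.
If $t$ is enabled but not allowed, System rolls back to an owner $j$ with $t\notin\sigma_j(yu)$.
Since $u$ contains a $j$-event, we have $\partial_j(y\,\partial_j(u))=\partial_j(yu)$.
So $t$ is not allowed after the play $y\,\partial_j(u)$ either.
In all cases, the round ends with $t$ or with a prefix after which $t$ is not allowed.

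Suppose that the resulting infinite play $x$ of $\sigma$ is an erasure of some $w\in\Viol$.
Let $x'$ be a nonempty prefix of $x$, and let $w'$ be a prefix of $w$ whose kept events are those of $x'$.
The two prefixes contain the same site events, and these have the same causal past in both.
So every site has the same place and the same view after $x'$ and after $w'$.
The presets of controllable transitions consist of places of sites.
Hence the same controllable transitions are allowed after $x'$ and after $w'$.
The same holds for the empty prefix of $x$.

All controllable events of $w$ are kept, so $w$ is a play of $\sigma$.
Every $t\in T_c$ has infinitely many rounds.
It therefore occurs infinitely often in $w$ or is not allowed after infinitely many prefixes of $w$.
Thus $w$ is an admissible play outside $L$, a contradiction.\qed
\end{proof}

\begin{proof}[Solving the Rollback Game (Lemma~\ref{lem:solve})]
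Since $\Bad$ is closed under $\sim$, equivalent finite words are syntactically congruent.
They also have the same effect on markings and the same letters.
So $h$ is invariant under $\sim$.
By (F3), it has $2^{n^{O(1)}}$ values.
For each value $s$, fix a shortest word $\hat s$ with $h(\hat s)=s$.

The \emph{type} of a word $u$ is the tuple $(h(u),h(\partial_1(u)),\ldots,h(\partial_k(u)))$, with a special value for empty words.
The type of $au$ is determined by $a$ and the type of $u$.
Indeed, the first event of $au$ lies in $\partial_j(au)$ iff $a$ is dependent on a letter of $\partial_j(u)$, or $\partial_j(u)$ is empty and $a$ belongs to site $j$.
Hence the set of all types can be computed by saturation in time $2^{n^{O(1)}}$.
The type of $u$ determines whether $u$ is a proposal for given $M$ and $t$, whether $t$ is enabled at $M\cdot u$, and the values under $h$ of all possible outcomes.

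By (F2), let $\mathcal{D}$ be a deterministic parity automaton for the complement of $\Bad$, with $2^{n^{O(1)}}$ states and $n^{O(1)}$ priorities.
We define a finite parity game.
A position is a triple $\pi=(M,q,t)$ of a reachable marking, a state of $\mathcal{D}$, and a controllable transition.
Environment chooses the type of a proposal, and System chooses an outcome as in the rollback game.
If the outcome has value $s$, the play moves to the position $\pi\cdot s$.
It consists of $M\cdot\hat s$, the state that $\mathcal{D}$ reaches from $q$ on $\hat s$, and the controllable transition after $t$.
The move carries the largest priority that $\mathcal{D}$ sees on $\hat s$.

System wins a play with values $s_0s_1\ldots$ iff $\hat s_0\hat s_1\cdots\notin\Bad$.
By (F3), this holds iff $x_0x_1\cdots\notin\Bad$, for any words $x_i$ with $h(x_i)=s_i$.
So the two games have the same winner: strategies are transferred by mapping proposals to their types, and types to proposals that realize them.
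By (F2), the finite game is solved in time $2^{n^{O(1)}}$.

If System wins, fix a positional winning strategy.
Let $\Out(\pi)$ be the set of values of the outcomes that can arise in one round from $\pi$ under this strategy.
Then (R) holds by definition.
A sequence as in (W) describes a play that follows the strategy, which proves (W).\qed
\end{proof}

\begin{proof}[Correctness of the Protocol (Lemma~\ref{lem:sound})]
Let $w$ be a play of $\sigma^*$.
For a controllable event $f$ and an owner $j$ of its label, let $e_j$ be the $j$-event that precedes $f$.
It exists because a site without events permits nothing.

\smallskip\noindent
\emph{Claim 1. If $f$ has phase $i$, then every $e_j$ has phase $i$ and is not $i$-informed.
Moreover, $f$ has label $t_i$, and $f\le c_{i+1}$ if $c_{i+1}$ exists.}

Let $i'$ be the phase of $e_j$.
Since $j$ permits $f$, the label of $f$ is $t_{i'}$ and $e_j$ is not $i'$-informed.
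Suppose that $c_{i'+1}$ exists.
The last $j$-event of $\dn c_{i'+1}$ is $i'$-informed, so it is strictly above $e_j$.
As $f$ is the next $j$-event after $e_j$, we get $f\le c_{i'+1}$.
Together with $c_{i'}<e_j<f$, this shows $i'=i$.

\smallskip\noindent
\emph{Claim 2. For every phase $i$, the base $B_i$ contains all controllable events of earlier phases.
Phase $i$ has at most one controllable event, and this event is an $i$-alarm.}

We use induction on $i$.
The first statement is trivial for $i=0$.
Assume it for $i$.
The controllable events of phase $i$ all have the label $t_i$, so they form a chain.
If there are any, let $f$ be the least one.
The events below $f$ have phases at most $i$.
Hence $u=\dn f\setminus(B_i\cup\{f\})$ is uncontrollable.
It can be fired at $\In\cdot B_i$ and enables $t_i$.
For each owner $j$, it contains $e_j$ as its last $j$-event, because $e_j>c_i\ge b_i$.
So $u$ is a proposal for $\pi_i$, and $\partial_j(u)=\dn e_j\setminus B_i$.

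By Claim~1, no $e_j$ is an $i$-alarm, that is, $h(\partial_j(u))\notin\Out(\pi_i)$ for all owners $j$.
Property (R) gives $h(ut_i)\in\Out(\pi_i)$, so $f$ is an $i$-alarm.
For a later controllable event of phase $i$, the preceding event of an owner would be above or equal to $f$.
It would thus be $i$-informed, contradicting Claim~1.

Now suppose that $c_{i+1}$ exists.
Every $i$-alarm in $\dn c_{i+1}$ has phase $i$.
So if $f$ exists, it is the only controllable one, and $b_{i+1}=f$.
Since $B_i\subseteq B_{i+1}$, the first statement follows for $i+1$.
This proves the claim.

Claim~2 also shows that the controllable events form a chain, because those of phase $i$ are above $c_i$ and those of earlier phases are in $\dn c_i$.

\smallskip\noindent
\emph{Claim 3. If $w$ is admissible, then it has infinitely many phases.}

By connectedness, every site event is below all but finitely many events of every site.
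Suppose that phase $i$ is the last one.
If there were an $i$-alarm, every site would have an $i$-informed event, and some $1$-event would be above all of these.
Then $c_{i+1}$ would exist.
So there is no $i$-alarm.
By Claim~2, all events outside $B_i$ are uncontrollable.

All but finitely many site events $e$ are above $c_i$ and, for each owner of $t_i$, above an event of this owner outside $B_i$.
For these $e$, the word $\dn e\setminus B_i$ is a proposal for $\pi_i$.
Since $e$ is not an $i$-alarm, (R) shows that $t_i$ is enabled at $\In\cdot\dn e$.

After a prefix of $w$ whose last $j$-event is $e$, the token of site $j$ is on the same place as in $\In\cdot\dn e$.
Every site has infinitely many events, and $\pre t_i$ consists of places of sites.
Hence $t_i$ is enabled after all but finitely many prefixes of $w$.
From some point on, the last event of each owner has phase $i$ and is not $i$-informed, so all owners permit $t_i$.
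But $t_i$ does not occur outside the finite set $B_i$.
This contradicts weak fairness.

\smallskip
Finally, let $w$ be admissible.
The starts $c_1<c_2<\cdots$ are $1$-events, and $\dn c_i\subseteq B_{i+1}$.
By connectedness, the configuration $\bigcup_iB_i$ contains all site events.
It therefore spans an erasure $x$ of $w$.
We have $x\sim x_0x_1\cdots$ for the nonempty words $x_i=B_{i+1}\setminus B_i$.
Since $b_{i+1}$ is an $i$-alarm, $h(x_i)\in\Out(\pi_i)$, and $\pi_{i+1}=\pi_i\cdot h(x_i)$ by definition.
By (W) and Lemma~\ref{lem:erasure}, $x\notin\Bad$.
So $w\notin\Viol$, and thus $w\in L$.\qed
\end{proof}

\begin{proof}[Finite Memory (Lemma~\ref{lem:finite})]
We show that the set $L_{j,t}$ of finite firing sequences $u$ with $t\in\sigma^*_j(u)$ is MSO-definable over the causal order.
By (F4), the set of firing sequences and the sets $h^{-1}(s)$ are definable.
Relativizing a formula for $h^{-1}(s)$ to the convex set $\dn e\setminus\dn b$ expresses $h(\dn e\setminus\dn b)=s$.

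The formula for $L_{j,t}$ guesses a set $C$ of $1$-events for the starts, a position for each of them, and a set $Y$ for the events $b_i$.
Since $b_i\le c_i<b_{i+1}$, the event $b_i$ is recovered as the greatest element of $Y$ in $\dn c_i$.
Given a start with its base and its position, the alarms and the informed events are definable.
So the formula can state, for $\bot$ and for each element of $C$, that the next element of $C$, its base, and its position are those prescribed in Sect.~\ref{sec:protocol}.
This includes that there is no next element if no next start exists.
By induction along $C$, the guessed phases are the true ones.
The formula then evaluates the definition of $\sigma^*_j$.

By (F4), the languages $L_{j,t}$ are regular.
Let $\nu$ be the map that (F5) provides for them.
We tag a token produced by the event $e$ with $\nu(\dn e)$, and initial tokens with $\nu(\varepsilon)$.
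After $u$, a token on $p$ then has the tag $\nu(\partial_{A_p}(u))$, where $A_p$ is the set of transitions adjacent to $p$.
If $t$ is enabled after $u$, then $\partial_{D(t)}(u)$ is the strict causal past of the new event.
In a safe net, this is the union of the sets $\partial_{A_p}(u)$ for $p\in\pre t$.
By (F5), the new tag can be computed from the tags of the input tokens.
The token of site $j$ has the tag $\nu(\partial_j(u))$, which determines $\sigma^*_j(\partial_j(u))=\sigma^*_j(u)$.\qed
\end{proof}

\begin{proof}[Theorems~\ref{thm:main} and~\ref{thm:upper}]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, a winning strategy exists iff System wins the rollback game.
Lemma~\ref{lem:solve} decides this in time $2^{n^{O(1)}}$, and Lemma~\ref{lem:finite} provides the implementation.
This proves Theorem~\ref{thm:main}.
Theorem~\ref{thm:upper} follows with $m=2^{r^{O(1)}}$ from Lemma~\ref{lem:automaton}.\qed
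\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:limits}
A transition \emph{reads} a place if the place is in both its preset and its postset.

\begin{proof}[Theorem~\ref{thm:lower}]
\emph{Turn-based games.}
Consider a game in which, at each step, the environment chooses $b\in\{d_0,d_1,!\}$ and the system answers with a letter $a$ from a finite alphabet.
We simulate it with one site whose places are $\mathit{init}$, $\mathit{env}$, $s_b$, and $r_{a,b}$.
Three further places $x,y,z$ lie outside the site and are always marked.
The transitions are the following.
\begin{itemize}
\item One leads from the initially marked $\mathit{init}$ to $\mathit{env}$, reads $x$, and starts a flow in $x$.
\item For each $b$, one leads from $\mathit{env}$ to $s_b$, and there is an idle loop on $s_b$.
\item For all $a$ and $b$, one leads from $s_b$ to $r_{a,b}$.
Only these are controllable.
\item The transition $(a,b)$ leads from $r_{a,b}$ to $\mathit{env}$.
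It reads $x,y,z$ and has the transits $x\to x$, $x\to y$, $y\to z$, and $z\to z$.
\end{itemize}
The game is reconnectable.
All events form a chain, so every formula is robust.
We use objectives $\G\F\mathit{env}\wedge\varphi$, where $\varphi$ depends only on the sequence of transitions $(a,b)$.

A winning strategy of the turn-based game gives a winning strategy in the net: permit just the prescribed letter, and weak fairness excludes idling forever.
Conversely, a winning strategy in the net must permit some letter after finitely many idle steps.
Otherwise, idling forever would be an admissible play that violates $\G\F\mathit{env}$.
Always firing the first permitted letter gives admissible plays, since no controllable transition is enabled at $\mathit{env}$.
This defines a winning strategy of the turn-based game.

Turn-based games with LTL objectives are 2EXPTIME-hard~\cite{Ros92}, also if the propositions are transmitted one bit at a time.
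Relativizing the temporal operators to the positions of the transitions $(a,b)$ turns such an objective into a run formula of polynomial size.
This proves the bound for Flow-CTL.

\smallskip\noindent\emph{Marking a position.}
For Flow-CTL$^*$, we take $\varphi=\Flow\,\E(\G x\wedge\X\chi)$.
It evaluates $\chi$ on the sequence of transitions $(a,b)$, along the path that stays on $x$.
Every other path visits $y$ exactly once.
We abbreviate $\A(\F y\rightarrow\theta)$ by $[\theta]$.
At position $i$ of the path on $x$, this formula says that $\theta$ holds at $i$ whichever single position $j>i$ is marked by $y$.

\smallskip\noindent\emph{The encoding.}
The class 3EXPTIME equals alternating double-exponential space~\cite{CKS81}.
Take an alternating Turing machine and an input such that all computations halt and use fewer than $2^{2^\ell}-2$ cells, with $\ell$ polynomial in the input length.
Every configuration has two successors, and a halting configuration is its own successor.
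We write a configuration as a word of length $2^{2^\ell}$ over a set $\Gamma$ of \emph{contents}.
It starts with a border $\#_0$ or $\#_1$, whose index selects the successor.
There are functions $\mathit{next}_0,\mathit{next}_1\colon\Gamma^3\to\Gamma$ that compute each non-border content of the successor from the same cell and its two neighbors.

The system writes a sequence of \emph{cells}.
A cell is a content followed by $2^\ell$ \emph{digits}.
A digit is a value $v_0$ or $v_1$ followed by an index of $\ell$ bits.
The indices count from $0$ to $2^\ell-1$, and the values spell the \emph{address} of the cell, most significant digit first.

We write $c$, $v$, and $\#$ for the disjunctions of all contents, values, and borders.
The formula $\mathsf{N}\theta=\X(\neg c\U(c\wedge\theta))$ evaluates $\theta$ at the next cell.
The LTL formula $\mathit{one}(\theta,\theta')$ says that $\theta'$ holds at a later position and that $\theta$ holds exactly once after the present position, up to and including the first such position.
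The formula
\[
\mathit{same}=\bigwedge_{i=1}^{\ell}\bigl(\X^i1\leftrightarrow\F(y\wedge\X^i1)\bigr)
\]
says that the current digit and the marked digit have the same index.
Now $\chi$ is the conjunction of five conditions, each of polynomial size.
\begin{enumerate}
\item The word is a sequence of cells with correct indices.
Exactly the cells with address zero contain a border, and the word starts with the initial configuration.
This is expressible in LTL.
\item Addresses increase by one modulo $2^{2^\ell}$.
With $\mathit{carry}=\X(\neg v_0\U c)$, this is
\[
\G\Bigl(v\rightarrow\bigl[(\mathit{one}(c,y)\wedge\F(y\wedge v)\wedge\mathit{same})\rightarrow(\F(y\wedge v_1)\leftrightarrow(v_1\leftrightarrow\neg\mathit{carry}))\bigr]\Bigr).
\]
\item If a configuration is universal, its border is $\#_1$ iff the environment has chosen $d_1$ at this position.
\item Some accepting state occurs.
\item If ``$!$'' occurs exactly once, and directly after a content that is not a border, then this \emph{challenged} content is correct.
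\end{enumerate}
To express condition 5, we use the formula
\[
\mathit{eq}=\Bigl[\F\bigl(!\wedge(\neg c\U(y\wedge v))\bigr)\rightarrow\X\Bigl(\bigl((v\wedge\mathit{same})\rightarrow(v_1\leftrightarrow\F(y\wedge v_1))\bigr)\U c\Bigr)\Bigr].
\]
At the content of a cell before the challenged one, it says that each digit of the challenged cell agrees with the digit of the same index in the current cell.
So the two addresses are equal.
For $d\in\{0,1\}$, let
\[
\theta_d=\bigwedge_{\alpha,\beta,\gamma\in\Gamma}\Bigl(\bigl(\alpha\wedge\mathsf{N}(\beta\wedge\mathit{eq}\wedge\mathsf{N}\gamma)\bigr)\rightarrow\F\bigl(\mathit{next}_d(\alpha,\beta,\gamma)\wedge\X\,!\bigr)\Bigr).
\]
The conclusion of condition 5 is $\bigwedge_d\G\bigl((\#_d\wedge\mathit{one}(\#,!))\rightarrow(\theta_d\wedge\X(\theta_d\U\#))\bigr)$.

If the machine accepts, the system wins by writing an accepting computation that follows the choices of the environment.
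If the machine rejects, the environment selects rejecting successors of universal configurations and challenges the first incorrect content, if there is one.
Suppose that conditions 1 to 3 hold.
Then either a content is incorrect and condition 5 fails, or all contents are correct and condition 4 fails.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:undec}, Parts (a) and (b)]
Given a finite set $C$ of colors and relations $H,V\subseteq C\times C$, a \emph{tiling} is a map $\tau\colon\mathbb{N}^2\to C$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$.
The existence of a tiling is undecidable~\cite{Ber66}.

\smallskip\noindent\emph{The net.}
For $z\in\{1,2\}$, a counter has the places $l_z,r_z,m_z^0$, which are initially marked, and $m_z^1$.
The transition $a_z$ reads $l_z$ and moves a token from $m_z^0$ to $m_z^1$.
The transition $b_z$ reads $r_z$ and moves the token back.

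The site $\mathsf{L}$ has the places $\mathit{idle}$ (initially marked), $\mathit{ask}$, and $\mathit{done}^c$ for $c\in C\cup\{-\}$.
Its transitions are the following.
\begin{itemize}
\item $\mathit{query}_\mathsf{L}$ consumes $\mathit{idle},l_1,l_2$ and produces $\mathit{ask}$.
\item $\mathit{pass}_\mathsf{L}$ consumes $\mathit{idle},l_1,l_2$ and produces $\mathit{done}^-$.
\item $\mathit{wait}_\mathsf{L}$ reads $\mathit{ask}$, and $\mathit{skip}_\mathsf{L}$ leads from $\mathit{ask}$ to $\mathit{done}^-$.
\item For $c\in C$, the \emph{answer} $\mathit{ans}_\mathsf{L}^c$ leads from $\mathit{ask}$ to $\mathit{done}^c$.
\end{itemize}
The site $\mathsf{R}$ is a copy that uses $r_1,r_2$ instead of $l_1,l_2$.
Only the answers are controllable.

For all $c,d\in C\cup\{-\}$ and $\delta\in\{0,1\}^2$, a \emph{reset} consumes $\mathit{done}^c$ of $\mathsf{L}$, $\mathit{done}^d$ of $\mathsf{R}$, $m_1^{\delta_1}$, and $m_2^{\delta_2}$, and it restores the initial marking.
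It is \emph{bad} if $c,d\in C$ and one of the following holds:
\[
\delta=(0,0)\text{ and }c\ne d;\qquad
\delta=(1,0)\text{ and }(d,c)\notin H;\qquad
\delta=(0,1)\text{ and }(d,c)\notin V.
\]
The net is safe.
The game is reconnectable, since each site can pass or skip, after which a reset is enabled.

A \emph{cycle} is the part of a play after a reset, or from the beginning, up to the next reset.
Let $i_z$ and $j_z$ be the numbers of occurrences of $a_z$ and $b_z$ in a cycle.
Then $i-j=\delta$ for its reset.
At its query, $\mathsf{L}$ sees the previous cycles and the words $(a_zb_z)^{i_z-1}a_z$, which are empty for $i_z=0$.
At its query, $\mathsf{R}$ sees the previous cycles and the words $(a_zb_z)^{j_z}$.
So, given the previous cycles, the view of $\mathsf{L}$ corresponds exactly to $i\in\mathbb{N}^2$ and that of $\mathsf{R}$ to $j\in\mathbb{N}^2$.

We use the robust formulas
\begin{align*}
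\psi_a&=\G\neg\mathit{bad}\wedge\textstyle\bigwedge_{Z\in\{\mathsf{L},\mathsf{R}\}}\bigl(\G\F\mathit{query}_Z\rightarrow\G\F\bigvee_c\mathit{ans}_Z^c\bigr),\\
\psi_b&=\G\neg\mathit{bad}\wedge\textstyle\bigwedge_{Z\in\{\mathsf{L},\mathsf{R}\}}\bigl(\G\F\mathit{wait}_Z\rightarrow\G\F\mathit{query}_Z\bigr),
\end{align*}
where $\mathit{bad}$ is the disjunction of the bad resets.

\smallskip\noindent\emph{From a tiling to a strategy.}
After a query, $\mathsf{L}$ permits only the color $\tau(i)$, and $\mathsf{R}$ permits only $\tau(j)$.
No bad reset can occur.
If a site is queried infinitely often, then one of its answers is allowed infinitely often, so strong fairness yields $\psi_a$.
Weak fairness prevents a site from staying on $\mathit{ask}$ forever, which yields $\psi_b$.

\smallskip\noindent\emph{From a strategy to a tiling.}
Every finite play that ends with a reset can be continued by cycles in which both sites pass.
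The resulting play is connected and strongly fair.
So in both variants, a winning strategy has no play with a bad reset.

Suppose that after some sequence of cycles, $\mathsf{L}$ permits a color $f(i)$ for every query $i$ and $\mathsf{R}$ permits a color $g(j)$ for every query $j$, possibly after waiting.
For every $j$ and $\delta$, there is a next cycle with the queries $j+\delta$ and $j$ in which both of these answers fire.
Its reset is not bad.
Taking $\delta=(0,0)$ gives $f=g$, and $\delta=(1,0)$ and $\delta=(0,1)$ show that $f$ is a tiling.

In variant (b), the supposition holds in the first cycle.
Otherwise, some query could be followed by waiting forever without a permitted answer.
This play is weakly fair and violates $\psi_b$.

In variant (a), assume that the supposition fails after every sequence of cycles.
Then the environment can always choose a query for which no answer is permitted, skip it, let the other site pass, and reset.
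In the resulting play, no controllable transition is ever allowed.
The play is therefore strongly fair and connected.
One site is queried infinitely often and never answers, which violates $\psi_a$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:undec}, Part (c)]
Let $g_1,g_2\colon I^+\to J^+$ be an instance of Post's correspondence problem with disjoint alphabets $I$ and $J$.
The net has two marked places outside the site.
Each letter of $I$ is a transition that reads the first place, and each letter of $J$ is a transition that reads the second.
A transition $\mathit{join}$ consumes both places and moves the token of the only site from its initial place to $\mathit{ask}$.
The controllable transitions $\mathit{yes}$ and $\mathit{no}$ lead from $\mathit{ask}$ to $\mathit{done}$.
Both $\mathit{ask}$ and $\mathit{done}$ have an uncontrollable loop.
The game is reconnectable, and every connected play contains $\mathit{join}$.

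For $z\in\{1,2\}$, let $\psi_z$ say that the word before $\mathit{join}$ belongs to $\{i\,g_z(i)\mid i\in I\}^+$.
This is expressible in LTL, since it only prescribes the first letter and what follows each letter of $I$.
Let $\psi=(\psi_1\rightarrow\F\mathit{yes})\wedge(\psi_2\rightarrow\F\mathit{no})$.
After $\mathit{join}$, the site knows exactly the projections $x\in I^*$ and $y\in J^*$ of this word.

If the instance has no solution, the site permits $\mathit{yes}$ if $x$ is nonempty and $g_1(x)=y$, and it permits $\mathit{no}$ otherwise.
By weak fairness, this strategy wins.

If the instance has a solution, then there are two equivalent words, one satisfying $\psi_1$ and the other $\psi_2$.
After $\mathit{join}$, every strategy behaves in the same way on both.
If it never permits an answer while the site loops on $\mathit{ask}$, it loses on both.
If it permits an answer at some point, firing this answer violates $\psi$ for one of the two words.
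In each case, the losing play is connected and weakly fair.\qed
\end{proof}

\end{document}
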